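# Scaling Limits of Tensor Programs, Half of the Coordinates at a Time: A Short Proof of the Master Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide random neural networks are often analyzed by writing their computation as a *tensor program* and applying a limit theorem of Yang (2019a), now called the Master Theorem. It allows matrices to be reused and transposed, and it asks only measurability and polynomial growth of the nonlinearities and test functions. At this generality, the known proofs rest on a law of large numbers for correlated Gaussians, obtained from Hermite expansions. We give a short proof that needs only a fourth moment bound for independent variables. It tracks the odd and the even coordinates separately: on either half, the conditional law of a new matrix-vector product is at most a constant times a product measure. We obtain (1) the almost sure limit of general programs, with no rank assumption; (2) Yang's two companion theorems, on programs without transposes and on backpropagation; and (3) the exact condition on the input vectors under which these statements are true.

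## 1 Introduction

Gaussian process limits, gradient dynamics and tangent kernels of wide networks can all be derived from one fact. If vectors are generated by finitely many Gaussian matrix multiplications and coordinatewise functions, then averages over their coordinates converge almost surely to explicit limits. This is the main theorem of Yang (2019a, Theorem 6.3).

Its proof is an induction by Gaussian conditioning. Given the earlier lines, a new product is Gaussian, but its noise is projected away from a few directions. Its law is therefore singular and its coordinates are dependent. The projection moves each coordinate very little, which is of no help when the test function is merely measurable. Dealing with it takes up much of the existing proofs. In this paper:

- We remove this difficulty with a determinant identity (Lemma A.2). On half of the coordinates, the projected noise has a density bounded by a constant times the standard Gaussian density. Almost sure statements then transfer from independent noise.
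- We give a complete proof of the theorem on this basis, in Appendices A and B.1. It uses no result from the tensor program or message passing literature. The companion theorems take one further paragraph each.

One repair to the 2019 statement is unavoidable. That statement lets the support of a degenerate input distribution move with the width, and it is then false for discontinuous test functions. We prove that its conclusion holds *if and only if* these supports are eventually constant. So we cover every program and sampling scheme of the original setup for which the conclusion is true.

## 2 Related Works

Comparisons with the present proof are marked by ★.

### 2.1 Proofs without Smoothness

The conditioning technique is due to Bolthausen (2014) and was developed by Bayati and Montanari (2011). Yang (2019a) extended it to nonsmooth tensor programs under a rank convergence assumption. Yang (2019b; 2020a; 2020b) reorganized the argument and removed that assumption by a second induction on a "core set" of vectors. To our knowledge, the simplest existing proof at this generality is the one in Yang (2020b, Theorem 2.10 and Appendix L).

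★ We keep the induction by conditioning. We also keep two ideas of Yang's: Gaussian averaging makes a test function regular, and degenerate lines can be handled by showing that coordinates avoid null sets (his *NullAvoid*). The removal of the rank assumption is his result. Section 6 lists the parts of his proof that we no longer need.

### 2.2 Proofs with Smoothness

Reeves (2025) gives a simple coupling proof for first-order methods with Lipschitz nonlinearities. Agazzi, Mosig García and Trevisan (2026) and Mosig García (2026) obtain rates for forward and forward–backward programs, also under Lipschitz hypotheses. Golikov and Yang (2022) treat non-Gaussian matrices with smooth nonlinearities. Ranasinghe, Takahashi and de Abreu (2026) extend Lipschitz state evolution to denoisers with finitely many jumps.

★ These results do not cover arbitrary measurable nonlinearities.

### 2.3 Other Works

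Comparing part of a conditioned sample with an independent sample through a density ratio is a classical device; see Diaconis and Freedman (1987). We have not seen it used inside the conditioning induction. Our treatment of random coefficients by a local supremum is that of Wald (1949). Viewing the limit of a matrix as an operator on random variables is also known; see Yang and Littwin (2023), and Chaintron, Chizat and Maass (2026) for Gaussian isometries and their adjoints. It parallels the creation and annihilation operators of free probability.

## 3 Tensor Programs

We recall the definitions of Yang (2019a) in lighter notation. A program starts from finitely many input vectors and input matrices. The letter $B$ denotes an input matrix or its transpose. Each of finitely many further lines creates a vector in one of three ways.

- **MatMul:** $g:=Bh$ for an earlier vector $h$, which we call an *argument* of $B$.
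- **LinComb:** a fixed linear combination of earlier G-vars.
- **Nonlin:** a fixed Borel function of earlier G-vars, applied coordinatewise.

The results of Nonlin lines are *H-vars*, and all other vectors are *G-vars*.

The vectors are partitioned into *classes*, each with a common dimension. The operands and the result of a LinComb or Nonlin line share a class. For each $B$, the arguments of $B$ and the results of $B^\top$ share a class. Any such partition is allowed, which accounts for Yang's extra dimension constraints.

### 3.1 Setup

The program is run at each time $t=1,2,\dots$. The dimensions increase strictly with $t$, as in Yang's proofs, and their ratios converge in $(0,\infty)$. At time $t$ the following are sampled independently.

- Each $n\times m$ input matrix $A$ has iid $\mathcal N(0,(\sigma_A^t)^2/m)$ entries, where $\sigma_A^t\to\sigma_A\in(0,\infty)$.
- In each class, the array whose columns are the input vectors has iid $\mathcal N(\mu^t,K^t)$ rows. Here $\mu^t\to\mu$, $K^t\to K$, and $\operatorname{rank}K^t=\operatorname{rank}K$ for large $t$.

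Nothing is assumed about the dependence between different times. For any $B$ of shape $n\times m$, transposed or not, put
$$(\sigma_B^t)^2=m\operatorname{Var}(B_{11}),\qquad \sigma_B=\lim\sigma_B^t,\qquad \alpha_B=\lim m/n .$$

**Assumption 3.1 (Stable Support).** In each class, $\mu^t+\operatorname{im}K^t=\mu+\operatorname{im}K$ for all large $t$.

This is automatic if $K$ is invertible or if the input law does not depend on $t$.

### 3.2 Limit Variables

**Definition 3.2.** Attach a real random variable $Z^x$ to each vector $x$, in program order.

1. The inputs of a class receive variables with joint law $\mathcal N(\mu,K)$, independently across classes.
2. A LinComb or Nonlin line applies its function to the variables of its operands.
3. A line $g:=Bh$ receives $Z^g=\hat Z^g+\dot Z^g$, defined as follows.

The variable $\hat Z^g$ is centered, and jointly Gaussian with the input variables and all earlier $\hat Z$'s. For lines using the same $B$, including $h'=h$,
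$$\mathbb E\,\hat Z^{Bh}\hat Z^{Bh'}=\sigma_B^2\,\mathbb E\,Z^hZ^{h'}. \tag{1}$$
It is uncorrelated with the inputs and with the $\hat Z$'s of every other matrix, including $B^\top$. Such a variable exists because Gram matrices are positive semidefinite.

If $y_1,\dots,y_q$ are the arguments of $B^\top$ in earlier lines, then
$$\dot Z^g=\sum_{j=1}^q(\alpha_BC^+v)_j\,Z^{y_j},\qquad C_{ij}=\mathbb E\,Z^{y_i}Z^{y_j},\qquad v_j=\mathbb E\,\hat Z^{B^\top y_j}Z^h, \tag{2}$$
where $C^+$ is the pseudoinverse.

This is Yang's *detransposition* (2019a, Definition 6.2). In his notation, $\hat Z^g$ is the Gaussian coordinate indexed by $\varphi_{\mathtt g}(g)$, and $Z^x=\mathtt f^{\varphi(x)}(Z)$. Under the growth conditions below, all these variables have finite moments of every order.

**Notation.** We usually omit $t$. *Eventually* means almost surely for all large $t$. An array $X$ has rows $X_i$, and $X_S$ is its restriction to the rows in $S$. If its columns are vectors of the program, $Z^X$ is the column vector of their limit variables. We write $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product of random variables.

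The theorems concern the convergence
$$\frac1n\sum_{i=1}^n\phi(X_i)\xrightarrow{\text{a.s.}}\mathbb E\,\phi(Z^X), \tag{3}$$
where the columns of $X$ lie in one class, of dimension $n$, and $\phi$ is Borel.

## 4 Programs with No Transposes or with Zero Mean Gradients

Call $f$ *controlled* if $|f(x)|\le\exp(c(1+\|x\|^\beta))$ for some $c>0$ and $0<\beta<2$.

**Theorem 4.1** (Yang 2019a, Theorem 4.3). *Suppose Assumption 3.1 holds, no transpose is used, and all nonlinearities are controlled. Then (3) holds for the G-vars $X$ of any class and any controlled $\phi$. The limit $Z^X$ is Gaussian.*

A *backpropagation program* consists of a forward part without transposes, followed by a backward part. The backward part has its own input vectors, which are independent of the forward ones and have means tending to zero. Its MatMul lines apply transposes of the forward matrices to backward vectors. Each backward vector is an odd function of the backward inputs when all other inputs are fixed.

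**Theorem 4.2** (Yang 2019a, Theorem 5.1). *In a backpropagation program with polynomially bounded nonlinearities, every $\dot Z^g$ vanishes. Under Assumption 3.1, (3) holds with Gaussian $Z^X$ for the G-vars $X$ of any class and any polynomially bounded $\phi$.*

## 5 General Tensor Programs

**Theorem 5.1** (Master Theorem; Yang 2019a, Theorem 6.3). *Suppose Assumption 3.1 holds and all nonlinearities are polynomially bounded.*

*(a) The convergence (3) holds for the array $X$ of all G- and H-vars of any class, and any polynomially bounded $\phi$.*

*(b) In (2), write $Z^h=F(\zeta,\zeta')$ by composing the earlier lines, where $\zeta=(\hat Z^{B^\top y_j})_j$ and $\zeta'$ lists the input variables and the other $\hat Z$'s. Then $\alpha_BC^+v$ may be replaced by $\sigma_B^2\,\mathbb E\nabla_\zeta F$.*

In (b), the expectation has its usual meaning when $F$ is differentiable and $\nabla_\zeta F$ is integrable. Otherwise it is read distributionally, as in Yang's statement. That is, one expresses $\zeta$ through a maximal linearly independent subfamily $\zeta_I$, pairs the distributional derivatives in $\zeta_I$ with its Gaussian density, and gives the other indices coefficient zero.

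The next result describes the case of moving supports. A program has *rank convergence* if, whenever the normalized Gram matrix of some arguments of one matrix converges almost surely, its rank eventually equals that of its limit.

**Proposition 5.2.** *Suppose Assumption 3.1 fails.*

*(a) The convergence (3) fails for an indicator function of the input vectors.*

*(b) It still holds if $\phi$ and all nonlinearities are continuous and polynomially bounded, and the program has rank convergence.*

The smallest instance of (a) is a program with the single input $t^{-1}\mathbf 1$, tested against the indicator of $\{0\}$. It meets every hypothesis stated in Yang (2019a). In (b), rank convergence concerns the program itself. Yang states it for the detransposed program, but his proof applies it to the original one.

## 6 Proof Techniques

Let $\xi\in\mathbb R^n$ be standard Gaussian, with $n$ even, and subtract from each coordinate the mean of all of them. The result lies in a hyperplane, so its law is singular with respect to that of $\xi$. Yet any $n/2$ of its coordinates have a density at most $\sqrt2$ times the standard one.

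The same happens when we project away $s$ vectors, provided that each half of the coordinates carries about half of their Gram matrix. The constant is then about $2^{s/2}$. We get this proviso for free by proving (3) for the odd and the even coordinates separately. A constant factor affects neither a Borel–Cantelli sum nor an event of probability zero. One comparison therefore gives both the law of large numbers and the avoidance of null sets.

| Task | Yang (2019a; 2020b) | Here |
|---|---|---|
| Average over dependent coordinates | Correlation bounds for projections, multivariate Hermite expansions, case analysis of high moments | A determinant, and a fourth moment of independent variables |
| Replace random coefficients by their limits | Derivative estimates, with coordinates of small variance treated separately | Dominated convergence |
| Handle singular Gram matrices | A rank assumption (2019a), or a core set induction (2020b) | The same determinant, and Fubini's theorem |
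| Identify the limit | Pseudoinverse computations | Linearity of one operator |

## 7 Discussion

The proof is qualitative. It gives no rate, since dominated convergence replaces the derivative estimates. It uses Gaussian matrices in an essential way, and we have not treated later versions of the language in which empirical averages are fed back into the nonlinearities. The works in Section 2.2 obtain rates or universality at the price of regularity assumptions.

## A Lemmas

### A.1 Gaussian Conditioning

The first lemma is standard.

**Lemma A.1.** *Consider a line $g:=Bh$, with $B$ of shape $n\times m$, and let $\mathcal F$ be the $\sigma$-algebra generated by the earlier vectors. Let $r$ be the component of $h$ orthogonal to the earlier arguments of $B$. Let $P$ be the orthogonal projection onto the span of the earlier arguments of $B^\top$. Then, given $\mathcal F$,*
$$(I-P)Br\sim\mathcal N\big(0,\tau^2(I-P)\big),\qquad \tau=\sigma_B^t\|r\|/\sqrt m .$$

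*Proof.* Collect the standardized entries of all input matrices into one standard Gaussian vector $W$. Each MatMul line reveals the projection of $W$ onto a subspace determined by the past. Let $L$ be the sum of the subspaces revealed so far. Given the past, the projection of $W$ onto $L$ is known, and its projection onto $L^\perp$ is standard Gaussian on $L^\perp$. This follows by induction. Given the past, the next sum $L'\supseteq L$ is fixed, and the newly revealed projection onto $L'\cap L^\perp$ is independent of the projection onto $L'^\perp$.

The entries of $(I-P)Br$ are Frobenius products of $B$ with matrices $ur^\top$, where $Pu=0$. The revealed directions involving $B$ have the form $xh'^\top$ or $yx^\top$, where $h'$ is an earlier argument of $B$ and $y$ is one of $B^\top$. Both are orthogonal to $ur^\top$. So $(I-P)Br$ has the conditional law that it would have if $B$ were independent of $\mathcal F$. ∎

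### A.2 Part of a Projected Gaussian

**Lemma A.2.** *Let $Y\in\mathbb R^{n\times s}$ and $S\subseteq[n]$ be such that $Y_{S^c}$ has rank $s$. Let $P$ be the orthogonal projection onto the column space of $Y$, and let $\eta\sim\mathcal N(0,I-P)$. Then, as measures,*
$$\operatorname{Law}(\eta_S)\le\kappa\,\mathcal N(0,I_S),\qquad \kappa^2=\frac{\det(Y^\top Y)}{\det(Y_{S^c}^\top Y_{S^c})}.$$

*Proof.* The covariance of $\eta_S$ is $\Gamma=I-Y_S(Y^\top Y)^{-1}Y_S^\top\preceq I$. The identity $\det(I-MN)=\det(I-NM)$ gives
$$\det\Gamma=\det\big(I-(Y^\top Y)^{-1}Y_S^\top Y_S\big)=\kappa^{-2}>0 .$$
So the ratio of the two densities at $x$ is $\kappa\exp(-\tfrac12x^\top(\Gamma^{-1}-I)x)\le\kappa$. ∎

### A.3 Appending a Gaussian Column

The two *halves* of $[n]$ are its odd elements and its even elements. Write $\operatorname{av}_S\phi(X)=|S|^{-1}\sum_{i\in S}\phi(X_i)$.

**Definition A.3.** Let $X=X^t$ be a random $n\times k$ array, with $k$ fixed and $n$ strictly increasing in $t$. Let $Z\in\mathbb R^k$ be a random vector with all moments finite. We write $X\rightsquigarrow Z$ if both of the following hold.

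- **(Avg)** For each half $S$ and each polynomially bounded Borel $\phi$, we have $\operatorname{av}_S\phi(X)\to\mathbb E\phi(Z)$ almost surely.
- **(Null)** For each Borel set $N$ with $\Pr(Z\in N)=0$, eventually no row of $X$ lies in $N$.

If $X\rightsquigarrow Z$ and eventually $g_i=f(X_i)$ for all $i$, where $f$ is a fixed polynomially bounded Borel function, then
$$[X\,|\,g]\rightsquigarrow(Z,f(Z)). \tag{4}$$
To see this, pull $\phi$ and $N$ back along $x\mapsto(x,f(x))$.

**Lemma A.4.** *Suppose $X\rightsquigarrow Z$. Let $Y$ consist of $s\ge0$ columns of $X$ whose limit variables are linearly independent in $L^2$, and let $P$ be the orthogonal projection onto the column space of $Y$. Let $\theta=(a,\tau)\in\mathbb R^k\times[0,\infty)$ converge almost surely to a constant $\theta_*=(a_*,\tau_*)$ with $\tau_*>0$. Suppose $X$ and $\theta$ are $\mathcal F^t$-measurable, and that eventually*
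$$\operatorname{Law}(g\mid\mathcal F^t)=\mathcal N\big(Xa,\tau^2(I-P)\big).$$
*Then $[X\,|\,g]\rightsquigarrow(Z,\ a_*\cdot Z+\tau_*w)$, where $w\sim\mathcal N(0,1)$ is independent of $Z$.*

*Proof.* Fix a half $S$. By (Avg), the matrices $Y^\top Y/n$ and $2Y_{S^c}^\top Y_{S^c}/n$ have the same invertible limit. So the constant $\kappa$ of Lemma A.2 tends to $2^{s/2}$, and it equals $1$ if $s=0$. Hence there are events $\Omega^t\in\mathcal F^t$, holding eventually, on which
$$\operatorname{Law}(g_S\mid\mathcal F^t)\le2^s\,Q,\qquad Q=\bigotimes_{i\in S}\mathcal N(a\cdot X_i,\tau^2). \tag{5}$$
We may intersect $\Omega^t$ with other $\mathcal F^t$-events that hold eventually. In particular, we assume that on $\Omega^t$ the parameter $\theta$ lies in the closed ball $\Theta$ of radius $\tau_*/2$ about $\theta_*$.

**Null sets.** Let $N$ be null for $(Z,a_*\cdot Z+\tau_*w)$. Let $N_0$ be the set of $x$ for which $\{u:(x,u)\in N\}$ has positive Lebesgue measure. By Fubini's theorem, $N_0$ is Borel and null for $Z$. So we may assume that on $\Omega^t$ no $X_i$ lies in $N_0$. There, the event that $(X_i,g_i)\in N$ for some $i\in S$ has $Q$-probability zero, and by (5) it has conditional probability zero. A union over $t$ and the two halves gives (Null).

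**Fluctuations.** Let $\phi$ be polynomially bounded, and put
$$\Phi_\theta(x)=\mathbb E_w\,\phi(x,a\cdot x+\tau w).$$
Choose a polynomial $M$ with $\mathbb E_w\,\phi(x,a\cdot x+\tau w)^4\le M(x)$ for all $x$ and all $\theta\in\Theta$. By (Avg), we may assume that $\operatorname{av}_SM(X)\le\mathbb EM(Z)+1$ on $\Omega^t$.

Under $Q$, the variables $D_i=\phi(X_i,g_i)-\Phi_\theta(X_i)$ are independent and centered, with $\mathbb E_QD_i^4\le16M(X_i)$. Therefore, on $\Omega^t$,
$$\mathbb E_Q\Big(\frac1{|S|}\sum_{i\in S}D_i\Big)^4\le\frac3{|S|^3}\sum_{i\in S}\mathbb E_QD_i^4\le\frac{48\,(\mathbb EM(Z)+1)}{|S|^2}.$$
By Markov's inequality and (5), for each $\varepsilon>0$,
$$\Pr\Big(\Omega^t\cap\big\{|\operatorname{av}_S\phi(X,g)-\operatorname{av}_S\Phi_\theta(X)|>\varepsilon\big\}\Big)=O(n^{-2}).$$
This is summable in $t$. By Borel–Cantelli, $\operatorname{av}_S\phi(X,g)-\operatorname{av}_S\Phi_\theta(X)\to0$ almost surely.

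**Coefficients.** For fixed $x$, the number $\Phi_\theta(x)$ is the integral of $\phi(x,\cdot)$ against the density of $\mathcal N(a\cdot x,\tau^2)$. It is therefore continuous in $\theta\in\Theta$. For $0<\delta\le\tau_*/2$, let
$$\omega_\delta(x)=\sup_{\|\theta'-\theta_*\|\le\delta}|\Phi_{\theta'}(x)-\Phi_{\theta_*}(x)|.$$
This function is Borel, since a countable dense set of $\theta'$ suffices. It is at most $2M^{1/4}$, and it tends to $0$ pointwise as $\delta\to0$. Since $\theta\to\theta_*$, applying (Avg) to $\omega_\delta$ gives
$$\limsup_t|\operatorname{av}_S\Phi_\theta(X)-\operatorname{av}_S\Phi_{\theta_*}(X)|\le\mathbb E\,\omega_\delta(Z)\quad\text{a.s.}$$
By dominated convergence, the right side tends to $0$ along a sequence $\delta\to0$. Finally, (Avg) gives
$$\operatorname{av}_S\Phi_{\theta_*}(X)\to\mathbb E\,\Phi_{\theta_*}(Z)=\mathbb E\,\phi(Z,a_*\cdot Z+\tau_*w)\quad\text{a.s.}$$
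This proves (Avg) for $[X\,|\,g]$. ∎

### A.4 The Limit of a Matrix Is a Linear Map

Let $U_B\subset L^2$ be the span of the $Z^h$ over all arguments $h$ of $B$ in the whole program. By (1), the assignment $Z^h\mapsto\hat Z^{Bh}$ extends to a linear map $J_B:U_B\to L^2$, which is $\sigma_B$ times an isometry. Let $J_B^*:L^2\to U_B$ be its adjoint.

**Lemma A.5.** *Consider a line $g:=Bh$. Let $\mathcal G$ be generated by the input variables and the earlier $\hat Z$'s. Let $U\subseteq U_B$ and $V\subseteq U_{B^\top}$ be spanned by the limit variables of the earlier arguments of $B$ and of $B^\top$, respectively.*

1. *If $u\in U_B$ is orthogonal to $U$, then $J_Bu$ is $\mathcal N(0,\sigma_B^2\,\mathbb Eu^2)$ and independent of $\mathcal G$.*
2. *If $u\in L^2$ is $\mathcal G$-measurable, then $J_{B^\top}^*u\in V$.*
3. *We have $Z^g=(J_B+\alpha_BJ_{B^\top}^*)Z^h$.*

*Proof.* In (1), $J_Bu$ is jointly Gaussian with the generators of $\mathcal G$ and uncorrelated with each of them.

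For (2), let $z\in U_{B^\top}$ be orthogonal to $V$. By the same reasoning, $J_{B^\top}z$ is centered and independent of $\mathcal G$. So $\langle J_{B^\top}^*u,z\rangle=\langle u,J_{B^\top}z\rangle=0$.

For (3), part 2 lets us write $J_{B^\top}^*Z^h=\sum_jb_jZ^{y_j}$, in the notation of Definition 3.2. Taking inner products with each $Z^{y_j}$ gives $Cb=v$. Hence $b-C^+v\in\ker C$, so $b$ and $C^+v$ define the same combination of the $Z^{y_j}$. Thus $\dot Z^g=\alpha_BJ_{B^\top}^*Z^h$. ∎

## B Proof of Main Theorems

### B.1 Theorem 5.1(a)

For each class, let $X$ consist of the all-ones column, with limit variable $1$, and the vectors of that class introduced so far. We show by induction that $X\rightsquigarrow Z^X$ for all classes. Combining (Avg) for the two halves then gives (3). The claim is trivial for the all-ones column alone.

**Inputs.** In each class, choose a maximal set $I$ of inputs for which $K_{II}$ is invertible, and append these first. By Gaussian regression, each has conditional law $\mathcal N(Xa^t,(\tau^t)^2I_n)$ given its predecessors. The parameters converge to those of the same regression for $\mathcal N(\mu,K)$, where the residual variance is positive. So Lemma A.4 applies with $s=0$.

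The remaining inputs are an affine function of those in $I$, and the graph of this function is the support of the input law. By Assumption 3.1, for large $t$ it is the same function as in the limit. So (4) applies.

**LinComb and Nonlin.** Apply (4).

**MatMul.** Let $g:=Bh$, with $B$ of shape $n\times m$, and let $U,V,\mathcal G$ be as in Lemma A.5. Choose an array $H$ of earlier arguments of $B$ such that $Z^H$ is a basis of $U$. Choose an array $Y$ of earlier arguments of $B^\top$ such that $Z^Y$ is a basis of $V$. Either may be empty. The columns of $G=BH$ and $G'=B^\top Y$ are earlier vectors of the program.

By (Avg), $H$ and $Y$ eventually have full column rank. By (Null), a linear relation among the limit variables of earlier vectors in a class eventually holds exactly among those vectors. So eventually $H$ and $Y$ span all earlier arguments of $B$ and of $B^\top$, respectively. These events are determined by the earlier vectors. On them, set
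$$c=(H^\top H)^{-1}H^\top h,\qquad r=h-Hc,\qquad d=(Y^\top Y)^{-1}G'^\top r,$$
and let $P=Y(Y^\top Y)^{-1}Y^\top$. Then $PBr=Yd$, so
$$g=Gc+Yd+(I-P)Br. \tag{6}$$
By Lemma A.1, the conditional law of $g$ given the earlier vectors is $\mathcal N(Gc+Yd,\tau^2(I-P))$, where $\tau=\sigma_B^t\|r\|/\sqrt m$.

By (Avg), $c\to c_*$ almost surely, where $c_*\cdot Z^H$ is the projection of $Z^h$ onto $U$. Put $R=Z^h-c_*\cdot Z^H$. Again by (Avg), almost surely,
$$\tau\to\tau_*=\sigma_B(\mathbb ER^2)^{1/2},\qquad d\to d_*=\alpha_B\big(\mathbb E\,Z^Y(Z^Y)^\top\big)^{-1}\,\mathbb E[Z^{G'}R].$$

The limit variable decomposes in the same way. Apply Lemma A.5(3) to $g$ and to the columns of $G$. By linearity,
$$Z^g=c_*\cdot Z^G+\alpha_BJ_{B^\top}^*R+J_BR .$$
By Lemma A.5(1), $J_BR$ is $\mathcal N(0,\tau_*^2)$ and independent of all earlier limit variables. By Lemma A.5(2), $J_{B^\top}^*R\in V$. For each column $y$ of $Y$,
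$$\langle J_{B^\top}^*R,Z^y\rangle=\langle R,\hat Z^{B^\top y}\rangle=\langle R,Z^{B^\top y}\rangle,$$
because $\dot Z^{B^\top y}\in U$ and $R\perp U$. Since $Z^Y$ is a basis of $V$, it follows that $\alpha_BJ_{B^\top}^*R=d_*\cdot Z^Y$. Thus
$$Z^g=c_*\cdot Z^G+d_*\cdot Z^Y+J_BR. \tag{7}$$

If $R\neq0$ in $L^2$, then $\tau_*>0$. Lemma A.4 applies to (6) with $Xa=Gc+Yd$, and by (7) it gives $[X\,|\,g]\rightsquigarrow(Z^X,Z^g)$.

If $R=0$, then (Null) gives $h=Hc_*$ eventually, and hence $g=Gc_*$ eventually. Also $Z^g=c_*\cdot Z^G$ by (7). So (4) gives the same conclusion. This completes the induction. ∎

### B.2 Theorem 5.1(b)

The vector $\zeta$ is centered, is independent of $\zeta'$, and has covariance $\Sigma=\sigma_{B^\top}^2C$. Gaussian integration by parts gives
$$v=\mathbb E[\zeta F]=\Sigma\,\mathbb E\nabla_\zeta F.$$

For ordinary derivatives, write $\zeta=\Sigma^{1/2}\xi$ and integrate by parts in each coordinate of the standard Gaussian $\xi$. This is valid on almost every line, since an everywhere differentiable function on a compact interval with integrable derivative is the integral of that derivative (Rudin 1987, Theorem 7.21). In the distributional reading, the coefficients indexed by $I$ are by definition $\Sigma_{II}^{-1}\mathbb E[\zeta_IF]$. The identity then follows from $\zeta=\Sigma_{\cdot I}\Sigma_{II}^{-1}\zeta_I$.

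Since $\alpha_B\sigma_{B^\top}^2=\sigma_B^2$, we get $\alpha_BC^+v=\sigma_B^2\,C^+C\,\mathbb E\nabla_\zeta F$. This differs from $\sigma_B^2\,\mathbb E\nabla_\zeta F$ by an element of $\ker C$, so both give the same $\dot Z^g$. The argument does not depend on which function $F$ represents $Z^h$, so the replacement can be made line after line. ∎

### B.3 Theorem 4.1

Run B.1 with only the all-ones column and the G-vars in $X$, and let (Avg) range over controlled functions. Without transposes, every $\dot Z^g$ is zero. So $Z^X$ is Gaussian, and controlled functions of it are integrable.

In Lemma A.4, the bound $M$ can now be chosen controlled. Indeed, $|a\cdot x+\tau w|^\beta\le c(\|x\|^\beta+|w|^\beta)$ on $\Theta$ for some $c$, and $\mathbb Ee^{c'|w|^\beta}<\infty$ for every $c'$. The rest of its proof is unchanged.

In the MatMul step, $Y$ is empty, so the conditional mean $Gc$ involves only G-vars. The H-vars are controlled functions of the rows of $X$, and products of controlled functions are controlled. So inner products of arguments converge by (Avg), and linear relations among them persist by (Null). Finally, (4) is needed only for linear $f$, for which it remains valid. ∎

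### B.4 Theorem 4.2

No forward line is preceded by a use of a transpose, so $Z^{g'}=\hat Z^{g'}$ for each forward line $g':=Ay$. For a backward line $A^\top h$, the entries of $v$ in (2) are therefore the numbers $\mathbb E\,Z^{g'}Z^h$.

These numbers depend only on the limiting sampling data. To compute them, we may sample the inputs from $\mathcal N(\mu,K)$ at every time. Negating the backward inputs then preserves the joint law of all inputs and changes the sign of $g'^\top h/n$. By Theorem 5.1(a), this symmetric random variable converges almost surely to the constant $\mathbb E\,Z^{g'}Z^h$, which must be zero. So every $\dot Z^g$ vanishes, and Theorem 5.1(a) gives the rest. ∎

### B.5 Proposition 5.2

(a) In some class, and for infinitely many $t$, the affine spaces $\mu^t+\operatorname{im}K^t$ and $\mu+\operatorname{im}K$ are distinct and have equal dimension. Their intersection is then null for $\mathcal N(\mu^t,K^t)$. At these times, the indicator of $\mu+\operatorname{im}K$ almost surely has empirical average $0$. Its expectation under $\mathcal N(\mu,K)$ is $1$.

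(b) Drop (Null), and restrict (Avg) and (4) to continuous functions. In Lemma A.4, $\Phi_\theta(x)$ is now jointly continuous in $(x,\theta)$, including at $\tau=0$. So $\omega_\delta$ is continuous and tends to $0$ pointwise. Taking $\Theta$ to be the closed unit ball about $\theta_*$, the proof of (Avg) goes through even when $\tau_*=0$.

Three points in B.1 change.

1. Since $\operatorname{rank}K^t=|I|$ for large $t$, the inputs outside $I$ are affine functions of those in $I$, with convergent coefficients. Lemma A.4 with $\tau=0$ appends them.
2. Rank convergence, in place of (Null), shows that $H$ and $Y$ eventually span the earlier arguments.
3. The case $R=0$ is now covered by Lemma A.4. ∎
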